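\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{define}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\eps}{\varepsilon}

\title{Probabilistic Error Bounds for Sequential Summation\\ That Are Optimal for Every Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest bound on the forward error of a sequentially computed sum that holds with probability at least $1-\delta$ whenever the roundoffs are mean independent, have mean zero, and are bounded by the unit roundoff $u$. For every input vector of every length, and every $\delta\le 1/2$, we show that this bound is within a factor of $7$ of the expected shortfall of the error under independent roundoffs $\pm u$.

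We then give explicit bounds that hold to all orders. The first is never larger than the bounds of Rhyne and of Hallman and Ipsen, and it applies to every summation tree. The second covers sums of any length, with no exponential growth in the length. For each individual input, and for $2e^{-1/(2u)}\le\delta\le1/4$, it exceeds the best possible bound by at most a factor $O(\ln^2(1/\delta))$. The factor is an absolute constant when $nu^2\ln(1/\delta)\le1$. For all $n$ it becomes $O(\theta^{-2})$ if the best bound is taken at a failure probability $\delta^{1+\theta}$ in the same range.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 65G50, 60E15, 60G42

\section{Introduction}

\paragraph{Background}
Let $z_k=x_1+\dots+x_k$, and let $\hat z_k$ be the value obtained by adding the summands one at a time with unit roundoff $u$. For a failure probability $0<\delta<1$, write
\[
\lambda=\sqrt{2\ln(2/\delta)}.
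\]
Treating the roundoffs as zero-mean random variables, Rhyne \cite[Theorem 5.7]{Rhyne} showed that, with probability at least $1-\delta$,
\begin{equation}\label{eq:rhyne}
|\hat z_n-z_n|\le \lambda u\Big(\sum_{k=1}^{n-1}m_k^2\Big)^{1/2},\qquad
m_k=|x_1|(1+u)^{k-1}+\sum_{j=2}^{k+1}|x_j|(1+u)^{k-j+1}.
\end{equation}
This bound ignores cancellation among the summands, and it grows exponentially once $nu>1$. We ask how small such a bound can be made for a given vector $x$. All our bounds are absolute, and division by $|z_n|\ne0$ makes them relative.

\paragraph{Other Work}
Probabilistic bounds for sums and inner products appear in \cite{HM19,IZ}, and a first-order bound in terms of the partial sums appears in \cite{HM20}. Connolly, Higham and Mary \cite{CHM} showed that stochastic rounding produces mean independent roundoffs. Hallman \cite{Hallman} obtained bounds in terms of partial sums that hold to all orders. His stronger bound reads the error as a martingale in reverse time. It requires independent roundoffs, and he notes that he could not adapt its proof to mean independence.

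The strongest high-probability bound we know under mean independence is that of Hallman and Ipsen \cite[Theorem 2.12 and Corollary 2.14]{HI}. For a summation tree of height $h$, with probability at least $1-(\delta_1+\eta)$,
\begin{equation}\label{eq:HI}
|\hat z_n-z_n|\le u\sqrt{2\ln(2/\delta_1)}\,\big(1+\sqrt2\,\kappa e^{\kappa^2}\big)\Big(\sum_{k=2}^n z_k^2\Big)^{1/2},
\qquad \kappa=u\sqrt{2h\ln(2n/\eta)}.
\end{equation}
Martingale bounds for more general sum-product algorithms are given in \cite{deO}. Second moments are studied in \cite{ElArar,Sao}. Through Chebyshev's inequality they give bounds proportional to $\delta^{-1/2}$. We are not aware of earlier lower bounds that determine the best high-probability bound for a given input.

\paragraph{Contributions}
Let $Q(\delta)$ denote the best possible bound for the given $x$ and $u$ (Definition \ref{def:Q}).
\begin{enumerate}
\item Theorem \ref{thm:seven} determines $Q(\delta)$ up to a factor of $7$, for all $x$, all $n$ and all $\delta\le1/2$.
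\item Theorem \ref{thm:explicit} gives, with probability at least $1-\delta$,
\[
|\hat z_n-z_n|\le\lambda u\Big(\sum_{k=2}^n w_{n-k}^2z_k^2\Big)^{1/2},
\qquad w_m\le e^{\lambda u\sqrt m-mu^2/2}\quad\text{for }u\sqrt m\le\lambda/2 .
\]
There is no second probability parameter and no $\ln n$. The bound is never larger than \eqref{eq:rhyne} or \eqref{eq:HI}, and it extends to all trees.
\item Theorem \ref{thm:long} gives an explicit bound $B(\delta)$ for sums of any length. In it, the early partial sums enter only through their local standard deviations.
\item Theorem \ref{thm:optimal} shows that $B(\delta)$ is nearly equal to $Q(\delta)$ for every input, and not only for a worst one.
\end{enumerate}
The upper bounds combine Hallman's time reversal with a convex comparison that reduces mean independent roundoffs to independent ones. An entropy inequality then takes the place of the union bound. The probabilistic tools are credited where they are used.

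\section{Floating Point Arithmetic}\label{sec:fp}

We assume that $n\ge2$, that $0<u\le1/2$, that the $x_k$ are stored exactly, and that there is no overflow or underflow. The standard model $\fl(a+b)=(a+b)(1+\delta_k)$ gives the quantities in Table \ref{tab:sums}.

\begin{table}[ht]
\centering
\caption{Partial sums and their errors}\label{tab:sums}
\begin{tabular}{|l|l|l|r|}\hline
\textbf{Exact} & \textbf{Computed} & \textbf{Error} & \textbf{Index range}\\\hline
$z_1=x_1$ & $\hat z_1=x_1$ & $M_1=0$ & \\
$z_k=z_{k-1}+x_k$ & $\hat z_k=(\hat z_{k-1}+x_k)(1+\delta_k)$ & $M_k=\hat z_k-z_k$ & $2\le k\le n$\\\hline
\end{tabular}
\end{table}

\begin{define}\label{def:Q}
Random roundoffs $\delta_2,\dots,\delta_n$ are \emph{admissible} if $|\delta_k|\le u$ and $\E[\delta_k\mid\delta_2,\dots,\delta_{k-1}]=0$ for all $k$. The \emph{best possible bound} is
\[
Q(\delta)=\min\{t\ge0:\ \Prob[|M_n|>t]\le\delta\ \text{ for all admissible roundoffs}\}.
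\]
\end{define}

The minimum exists because tail probabilities are right continuous. This is the model of \cite{HI}. It includes independent zero-mean roundoffs, and it includes stochastic rounding if $u$ is doubled \cite{CHM}.

Every martingale difference sequence bounded by $u$ is admissible. In particular, we may replace all roundoffs by zero after the first $k$ with $|M_k|>Q(\delta)$. Therefore
\begin{equation}\label{eq:max}
\Prob\Big[\max_k|M_k|>Q(\delta)\Big]\le\delta\qquad\text{for all admissible roundoffs.}
\end{equation}
Each upper bound on $Q(\delta)$ thus controls the errors in all partial sums at once.

\section{Deterministic Bounds}\label{sec:det}

Subtracting the first column of Table \ref{tab:sums} from the second gives
\begin{equation}\label{eq:rec}
M_k=M_{k-1}+\delta_k(z_k+M_{k-1}),\qquad 2\le k\le n,
\end{equation}
and hence, as in \cite[Lemma 3.1]{Hallman},
\begin{equation}\label{eq:expand}
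M_n=\sum_{k=2}^n z_k\delta_k\prod_{i=k+1}^n(1+\delta_i),\qquad\quad
|M_n|\le u\sum_{k=2}^n(1+u)^{n-k}|z_k|.
\end{equation}
Note that $M_n$ is an affine function of each $\delta_k$ separately.

The same expansion holds for any summation tree \cite[Lemma 2.3]{HI}. There the additions are numbered $2,\dots,n$ in order of execution, $z_k$ is the exact value at node $k$, and the product runs over the proper ancestors of $k$. All of these have indices larger than $k$. We write $d_k$ for their number, so $d_k=n-k$ in sequential summation.

To pass between one-norm and two-norm bounds, we use
\[
K_t(a)=\max\Big\{\sum_k g_ka_k:\ |g_k|\le1,\ \sum_kg_k^2\le t^2\Big\},\qquad t>0.
\]
This norm governs the tails of sums of random signs \cite{MS}. It is nondecreasing in each $|a_k|$, and
\begin{equation}\label{eq:K}
K_t(a)\le\min\{\|a\|_1,\,t\|a\|_2\},\qquad K_{t'}(a)\le(t'/t)K_t(a)\quad\text{for }t'\ge t.
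\end{equation}

\section{Background Information}\label{sec:back}

Throughout, the $\eps_k$ are independent, uniformly distributed signs. A \emph{density} is a random variable $\xi\ge0$ with $\E[\xi]=1$, and we write $\E_\xi[X]=\E[\xi X]$.

For bounded $X$ and $0<\alpha<1$, the \emph{expected shortfall} is the mean of $X$ over its upper tail of probability $\alpha$. It has the two representations \cite{RU}, \cite[Chapter 4]{FS}
\begin{equation}\label{eq:ES}
\ES_\alpha(X)=\min_{s\in\mathbb R}\Big\{s+\frac{\E[(X-s)_+]}{\alpha}\Big\}
=\max\{\E_\xi[X]:\ \xi\text{ a density},\ \xi\le1/\alpha\}.
\end{equation}
By the second representation, $X\mapsto\ES_\alpha(|X|)$ is a norm that is nonincreasing in $\alpha$. Also, for every event $A$,
\begin{equation}\label{eq:ESlow}
\ES_\alpha(|X|)\ge\frac{\E[|X|\mathbf 1_A]}{\max\{\alpha,\Prob[A]\}},
\end{equation}
because $\mathbf 1_A/\max\{\alpha,\Prob[A]\}$ can be increased to a density bounded by $1/\alpha$.

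The first lemma is Hoeffding's chord argument \cite{Hoeffding}, applied one variable at a time. For the use of expected shortfall to bound quantiles, see \cite{Pinelis}.

\begin{lemma}\label{lem:compare}
Let $F$ be a continuous function on $[-u,u]^{n-1}$ that is convex in each variable. Let $X=F(\delta_2,\dots,\delta_n)$ for admissible roundoffs, and let $X^*=F(u\eps_2,\dots,u\eps_n)$. Then
\[
\ES_\alpha(X)\le\ES_\alpha(X^*)\qquad\text{and}\qquad\Prob[X>\ES_\alpha(X^*)]\le\alpha .
\]
\end{lemma}

\begin{proof}
Fix $s$, and put $G_k(t_2,\dots,t_k)=\E[(F(t_2,\dots,t_k,u\eps_{k+1},\dots,u\eps_n)-s)_+]$. As a function of $t_k\in[-u,u]$, this is convex and so lies below its chord. The value of the chord at $0$ is $G_{k-1}(t_2,\dots,t_{k-1})$. Admissibility therefore gives
\[
\E[G_k(\delta_2,\dots,\delta_k)]\le\E[G_{k-1}(\delta_2,\dots,\delta_{k-1})].
\]
Thus $\E[(X-s)_+]\le\E[(X^*-s)_+]$ for every $s$, and the first claim follows from \eqref{eq:ES}.

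Now let $t=\ES_\alpha(X)$, and let $s\le t$ attain the minimum in \eqref{eq:ES}. If $\Prob[X>t]>\alpha$, then $\E[(X-s)_+]>\alpha(t-s)$, which contradicts the choice of $s$.
\end{proof}

The next lemma is the standard combination of the chain rule with Pinsker's inequality. See \cite{Marton}, and see \cite{IMR,HL} for closely related statements on the cube.

\begin{lemma}\label{lem:entropy}
Let $\xi\le2/\delta$ be a density depending on $\eps_2,\dots,\eps_n$. Let $g_k$ be the conditional mean of $\eps_k$ given $\eps_{k+1},\dots,\eps_n$ under $\E_\xi$. Then $\sum_k\E_\xi[g_k^2]\le\lambda^2$.
\end{lemma}

\begin{proof}
A sign with mean $g$ has relative entropy at least $g^2/2$ with respect to a uniform sign. By the chain rule, $\frac12\sum_k\E_\xi[g_k^2]\le\E[\xi\ln\xi]\le\ln(2/\delta)$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $\xi\le2/\delta$ be a density, and let $p\ge1$. Then $\E_\xi[|X|]\le e^{\lambda^2/(2p)}\|X\|_p$ for bounded $X$. Moreover,
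\[
\|1+u\eps_k\|_p\le\exp\Big(\frac{(p-1)u^2}{2}\Big)\ \ (p\ge2),\qquad
\|1+u\eps_k\|_p\le\exp\Big(\frac{(p-1)u^2}{2(1-u^2)}\Big)\ \ (1\le p\le2),
\]
and $\E[(1+u\eps_k)^{1/2}]\le e^{-u^2/8}$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $\E_\xi[|X|]\le(\E_\xi[|X|^p])^{1/p}\le(2/\delta)^{1/p}\|X\|_p$. For $p\ge2$, use Bonami's two-point inequality $\|1+u\eps_k\|_p^2\le1+(p-1)u^2$ \cite{Bonami}. For the rest, expand
\[
\E[(1+u\eps_k)^p]=1+\sum_{i\ge1}\binom p{2i}u^{2i}.
\]
For $1\le p\le2$, the coefficients lie between $0$ and $p(p-1)/2$. For $p=1/2$, they are negative and the first is $-1/8$.
\end{proof}

For the lower bounds we also need Tusn\'ady's inequality.

\begin{lemma}[\cite{BM}; see also \cite{CP}]\label{lem:tusnady}
A sum $\Sigma$ of $m$ independent uniform signs and a standard normal variable $Z$ can be defined on one probability space so that $|\Sigma-\sqrt m\,Z|\le2+Z^2/4$.
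\end{lemma}

\section{Probabilistic Bounds}\label{sec:prob}

We call the choice $\delta_k=u\eps_k$ the \emph{sign model}. In this model, write
\[
P_k=\prod_{i=k+1}^n(1+u\eps_i),\qquad Y=M_n=u\sum_{k=2}^nz_k\eps_kP_k,\qquad T(\delta)=\ES_\delta(|Y|).
\]

\subsection{The best possible bound}

We first show that this one distribution determines $Q(\delta)$ up to a constant. The stopping argument is in the spirit of Gundy's reverse maximal inequality \cite{Gundy}.

\begin{theorem}\label{thm:seven}
For every $x\in\mathbb R^n$ and $0<\delta\le1/2$,
\[
Q(\delta)\le T(\delta)\le7\,Q(\delta).
\]
\end{theorem}

\begin{proof}
The first inequality is Lemma \ref{lem:compare} with $F=|M_n|$.

For the second, write $Q=Q(\delta)$. If $\delta_k=u\eps_k$ for one index $k$ and all other roundoffs vanish, then $|M_n|=u|z_k|$ surely. Hence $u|z_k|\le Q$ for $2\le k\le n$.

In the sign model, let $\tau$ be the first $k$ with $|M_k|>Q$, and let $\beta=\Prob[\tau\le n]$. By \eqref{eq:max}, $\beta\le\delta$. On the event $\tau=k$, the recursion \eqref{eq:rec} gives $|M_k|\le(1+u)Q+u|z_k|\le\frac52Q$.

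Split the error as
\[
Y=M_kP_k+Y_k,\qquad Y_k=u\sum_{i>k}z_i\eps_iP_i=\E[Y\mid\eps_{k+1},\dots,\eps_n].
\]
The pair $(P_k,Y_k)$ is independent of $\eps_2,\dots,\eps_k$. It satisfies $P_k>0$, $\E[P_k]=1$ and $\E[|Y_k|]\le\E[|Y|]$. Summing over the events $\tau=k$ yields
\begin{equation}\label{eq:over}
\E[|Y|\mathbf 1_{\tau\le n}]\le\beta\big(\tfrac52Q+\E[|Y|]\big).
\end{equation}
Outside the event $\tau\le n$ we have $|Y|\le Q$. Thus $\E[|Y|]\le(1-\beta)Q+\beta(\frac52Q+\E[|Y|])$, and $\beta\le1/2$ gives $\E[|Y|]\le\frac72Q$. Taking $s=Q$ in \eqref{eq:ES} and using \eqref{eq:over}, we conclude that $T(\delta)\le Q+\frac52Q+\frac72Q$.
\end{proof}

\subsection{An explicit bound}

Table \ref{tab:weights} defines weights that measure how much $m$ later additions can magnify an error.

\begin{table}[ht]
\centering
\caption{Weights in the explicit bounds}\label{tab:weights}
\renewcommand{\arraystretch}{1.3}
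\begin{tabular}{|l|r|}\hline
\textbf{Construction} & \textbf{Range}\\\hline
$\Gamma(\sigma)=\exp(\lambda\sigma-\sigma^2/2)$ & $0\le\sigma\le\lambda$\\
$\Gamma(\sigma)=2/\delta$ & $\sigma\ge\lambda$\\\hline
$w_m=\min\{(1+u)^m,\ \Gamma(u\sqrt m)\}$ & $u\sqrt m\le\lambda/2$\\
$w_m=\min\{(1+u)^m,\ \exp(\lambda^2/4+mu^2/2)\}$ & $u\sqrt m>\lambda/2$\\\hline
\end{tabular}
\end{table}

Equivalently, $\ln\Gamma(\sigma)=\max_{0\le s\le\sigma}(\lambda s-s^2/2)$. In particular, $\ln\Gamma$ is nondecreasing and $\lambda$-Lipschitz.

\begin{lemma}\label{lem:near}
Let $\xi\le2/\delta$ be a density depending on the signs. For every $I\subseteq\{2,\dots,n\}$,
\[
\Big|\E_\xi\Big[\sum_{k\in I}z_k\eps_kP_k\Big]\Big|\le K_\lambda\big((w_{d_k}z_k)_{k\in I}\big).
\]
This also holds on any tree, with $P_k$ the product over the proper ancestors of $k$.
\end{lemma}

\begin{proof}
Put $\sigma=u\sqrt{d_k}$. The product $P_k$ has $d_k$ independent factors. For $p\ge2$, Lemma \ref{lem:moments} gives
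\[
(\E_\xi[P_k^2])^{1/2}\le(2/\delta)^{1/p}\|P_k\|_p\le\exp\Big(\frac{\lambda^2}{2p}+\frac{(p-1)\sigma^2}2\Big).
\]
For $d_k>0$, choose $p=\max\{2,\lambda/\sigma\}$. Since also $0<P_k\le(1+u)^{d_k}$, we get $\E_\xi[P_k^2]\le w_{d_k}^2$ for every $k$.

Now $P_k$ depends only on $\eps_{k+1},\dots,\eps_n$. With $g_k$ as in Lemma \ref{lem:entropy}, define
\[
\bar g_k=\frac{\E_\xi[\eps_kP_k]}{w_{d_k}}=\frac{\E_\xi[g_kP_k]}{w_{d_k}}.
\]
By the Cauchy--Schwarz inequality, $\bar g_k^2\le\E_\xi[g_k^2]$. Hence $|\bar g_k|\le1$ and $\sum_k\bar g_k^2\le\lambda^2$. The expectation in the statement equals $\sum_{k\in I}\bar g_kw_{d_k}z_k$, so the definition of $K_\lambda$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:explicit}
Let $0<\delta<1$. For sequential summation, or summation on any tree, with admissible roundoffs, we have with probability at least $1-\delta$
\begin{equation}\label{eq:explicit}
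|\hat z_n-z_n|\le uK_\lambda\big((w_{d_k}z_k)_{k=2}^n\big)\le\lambda u\Big(\sum_{k=2}^nw_{d_k}^2z_k^2\Big)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:near} and \eqref{eq:ES}, both $\ES_{\delta/2}(Y)$ and $\ES_{\delta/2}(-Y)$ are at most the middle expression. Apply Lemma \ref{lem:compare} with $\alpha=\delta/2$ to $F=M_n$ and to $F=-M_n$. The last inequality is \eqref{eq:K}.
\end{proof}

\subsection{Sums of arbitrary length}

For $u\sqrt m>\lambda/2$ the weights $w_m$ grow exponentially in $m$. We remove this growth by grouping the early additions into blocks. From here on, summation is sequential.

Put $s_k=z_k$ for $2\le k\le n$, and put $s_k=M_k=0$ for all integers $k\le1$. With $s_k$ in place of $z_k$, the recursion \eqref{eq:rec} then holds for all $k\le n$. We may introduce dummy roundoffs and signs for $k\le1$, since they have no effect. Table \ref{tab:blocks} defines the blocks, which are counted backward from the last addition.

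\begin{table}[ht]
\centering
\caption{Blocks of additions, for $j\ge0$}\label{tab:blocks}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}\hline
\textbf{Construction} & \textbf{Meaning}\\\hline
$L=\lfloor u^{-2}\rfloor-1$ & block length\\
$I_j=\{n-(j+1)L+1,\dots,n-jL\}$ & block\\
$H_j=I_j\cup I_{j+1}$ & window\\
$\omega_j=\min_{v\in\mathbb R}\big(\frac1{2L}\sum_{k\in H_j}(s_k-v)^2\big)^{1/2}$ & standard deviation on $H_j$\\\hline
$J_0=\lceil\lambda^2/4\rceil$ & number of recent blocks\\
$N=\{k:\ 2\le k\le n,\ n-k<J_0L\}$ & recent additions\\\hline
\end{tabular}
\end{table}

We have $\frac12\le1-2u^2\le Lu^2\le1-u^2$. Also, $\omega_j=0$ when $n-jL\le1$.

\begin{theorem}\label{thm:long}
For every $x\in\mathbb R^n$ and $0<\delta<1$, we have $Q(\delta)\le B(\delta)$, where
\begin{equation}\label{eq:B}
B(\delta)=uK_\lambda\big((w_{n-k}z_k)_{k\in N}\big)+6\sum_{j\ge J_0}\Gamma(\sqrt j)\,\omega_j .
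\end{equation}
\end{theorem}

\begin{proof}
As in Theorem \ref{thm:explicit}, it suffices to show that $|\E_\xi[Y]|\le B(\delta)$ for every density $\xi\le2/\delta$. Lemma \ref{lem:near} bounds the contribution of $N$ by the first term.

Let $\mu_j$ be the mean of $s_k$ over $I_j$. Put $\nu_j=\mu_j-\mu_{j+1}$, $R_j=P_{n-jL}$, and
\[
W_j=u\sum_{k\in I_j}(s_k-\mu_{j+1})\,\eps_kP_k/R_j .
\]
The variable $W_j$ depends only on the signs in $I_j$, so it is independent of $R_j$. Since $u\eps_kP_k=P_{k-1}-P_k$, block $I_j$ contributes $R_jW_j+\mu_{j+1}(R_{j+1}-R_j)$ to $Y$. After summation by parts, the blocks with $j\ge J_0$ contribute
\begin{equation}\label{eq:abel}
\sum_{j\ge J_0}\big(R_jW_j+\nu_j(R_j-R_{J_0})\big).
\end{equation}

With $V_j=\sum_{k\in I_j}(s_k-\mu_j)^2$, we have $2L\omega_j^2=V_j+V_{j+1}+L\nu_j^2/2$. Thus $|\nu_j|\le2\omega_j$. The terms of $W_j$ are orthogonal, so
\[
\|W_j\|_2^2\le u^2(1+u^2)^L(V_j+L\nu_j^2)\le4e\,\omega_j^2 .
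\]

For $j\ge J_0$, the number $p=\max\{1,\lambda/\sqrt j\}$ lies in $[1,2]$. Lemma \ref{lem:moments} and $Lu^2\le1-u^2$ give
\[
e^{\lambda^2/(2p)}\|R_j\|_p\le\exp\Big(\frac{\lambda^2}{2p}+\frac{(p-1)j}2\Big)=\Gamma(\sqrt j).
\]
Consequently $\E_\xi[R_j]\le\Gamma(\sqrt j)$. By independence and $\|W_j\|_p\le\|W_j\|_2$, we also have $\E_\xi[|R_jW_j|]\le2\sqrt e\,\omega_j\Gamma(\sqrt j)$.

Both $\E_\xi[R_j]$ and $\E_\xi[R_{J_0}]$ lie in $[0,\Gamma(\sqrt j)]$. So the expectation of the $j$th term of \eqref{eq:abel} has magnitude at most $(2\sqrt e+2)\omega_j\Gamma(\sqrt j)\le6\omega_j\Gamma(\sqrt j)$.
\end{proof}

If $n-1\le J_0L$, that is, up to about $n=\lambda^2/(4u^2)$, then $B(\delta)$ is the first bound in \eqref{eq:explicit}. For every $n$, the weights $w_{n-k}$ and $\Gamma(\sqrt j)$ in \eqref{eq:B} are at most $4/\delta$.

\section{Optimality of the Explicit Bound}\label{sec:lower}

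We now construct admissible roundoffs that nearly attain each part of $B(\delta)$. We first create an error within a group of additions, and then let the later additions magnify it. In this section, $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{lemma}\label{lem:push}
Let $I$ be a set of consecutive indices with $u^2|I|\le2$. Condition on the past before $I$, and let $v$ be the error at that time. Write $\Delta$ for the change in the error over $I$.
\begin{enumerate}
\item If $0<r\le\frac u8\|(s_k+v)_{k\in I}\|_2$, then there are admissible roundoffs on $I$ with $|\Delta|\le3r$ and $\Prob[|\Delta|\ge r]\ge3/4$.
\item If $v=0$, $t>0$ and $t^2u^2|I|\le1$, then there are admissible roundoffs on $I$ with
\[
\Prob\big[|\Delta|\ge uK_t((s_k)_{k\in I})/64\big]\ge e^{-t^2}/2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts use the following walk. Take $r>0$ and numbers $0\le b_k\le u(|s_k+v|-r)_+$. Change the error by $b_k\eps_k$ at step $k$ until the accumulated change has magnitude at least $r$, and use zero roundoffs afterward. Before that time, $|s_k+M_{k-1}|\ge(|s_k+v|-r)_+$. By \eqref{eq:rec}, the walk is therefore produced by admissible roundoffs, where we take $\delta_k=0$ if $b_k=0$.

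For part 1, take $b_k=\min\{2r,\,u(|s_k+v|-r)_+\}$. Then $|\Delta|\le3r$. If some $b_k=2r$, then $|\Delta|\ge r$ surely. Otherwise $\|b\|_2\ge8r-ur\sqrt{|I|}\ge6r$, and
\[
9r^2\ge\E[\Delta^2]\ge\|b\|_2^2\,\Prob[|\Delta|<r]\ge36r^2\,\Prob[|\Delta|<r].
\]

For part 2, put $a=(s_k)_{k\in I}$ and $K=uK_t(a)$. We may assume $a\neq0$. If $K\le8u\|a\|_2$, apply part 1 with $r=u\|a\|_2/8$. Otherwise take $r=K/4$ and $b_k=u(|s_k|-r)_+$. By \eqref{eq:K},
\[
K_t(b)\ge K-tur\sqrt{|I|}\ge\tfrac34K\ge6\|b\|_2 .
\]
Let $g$ attain the maximum in $K_t(b)$, and let $\xi=\prod_{k\in I}(1+g_k\eps_k)$. Under $\E_\xi$, the sum $\sum_kb_k\eps_k$ has mean $K_t(b)$ and variance at most $\|b\|_2^2$. By Chebyshev's inequality, the event $A=\{\sum_kb_k\eps_k\ge K_t(b)/2\}$ satisfies $\E_\xi[\mathbf 1_A]\ge8/9$. The Cauchy--Schwarz inequality gives
\[
(8/9)^2\le\Prob[A]\,\E[\xi^2]\le\Prob[A]\,e^{t^2}.
\]
Since $K_t(b)/2>r$, the walk reaches magnitude $r$ on $A$.
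\end{proof}

The later summands could interfere with the growth of an error. A coupling removes their influence.

\begin{lemma}\label{lem:couple}
Let $0\le m\le n-2$, and let $M_{n-m}$ arise from admissible roundoffs. Let $\Pi$ be a product of at most $m$ factors $1+u\eps_k$ that are independent of those roundoffs. Then $\ES_\delta(|M_{n-m}\Pi|)\le2T(\delta)$.
\end{lemma}

\begin{proof}
Continue the given roundoffs with the $u\eps_k$ that occur in $\Pi$, followed by zeros. Form a second sequence with the same continuation, but with zero roundoffs up to index $n-m$. Both sequences are admissible. By \eqref{eq:rec}, their final errors differ by $M_{n-m}\Pi$. Apply the triangle inequality for $\ES_\delta(|\cdot|)$ and Lemma \ref{lem:compare}.
\end{proof}

\begin{lemma}\label{lem:amplify}
Let $\delta\le1/4$, $\lambda^2u\le1$ and $0\le m\le n-2$. Put $\sigma=\min\{\lambda,u\sqrt m\}$, and let $0\le q\le\lambda^2/8$ satisfy $q\sigma\le\lambda$. If some admissible roundoffs give $\Prob[|M_{n-m}|\ge r]\ge e^{-q}/2$, then
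\[
r\,\Gamma(u\sqrt m)\le C(1+\lambda\sigma)^{1/2}\,T(\delta).
\]
\end{lemma}

\begin{proof}
Note that $\lambda>2$ and $\Gamma(u\sqrt m)=\Gamma(\sigma)$. Put
\[
y_1=\sqrt{\lambda^2-2\ln\lambda},\qquad y=\sqrt{y_1^2-2q}.
\]
Then $\lambda/2\le y\le y_1\le\lambda$, and $\sigma(y_1-y)\le2q\sigma/\lambda\le2$. Also $\lambda-y_1\le2(\ln\lambda)/\lambda\le1$, so that
\[
\lambda(\lambda-y_1)=\ln\lambda+(\lambda-y_1)^2/2\le\ln\lambda+1 .
\]
Bernoulli's inequality gives $(1+\lambda^2)^{\sigma/\lambda}\le1+\lambda\sigma$. Together these estimates imply
\begin{equation}\label{eq:loss}
e^{\sigma(\lambda-y)}\le e^3\lambda^{\sigma/\lambda}\le e^3(1+\lambda\sigma)^{1/2}.
\end{equation}

Let $\Pi$ have $m'=\lfloor\sigma^2/u^2\rfloor\le m$ factors, and let $\Sigma$ be the sum of their signs. By Lemma \ref{lem:tusnady}, the event
\[
G=\{\Sigma\ge y\sqrt{m'}-2-(\lambda+1)^2/4\}
\]
satisfies
\[
\Prob[G]\ge\Prob[y\le Z\le y+1/\lambda]\ge\frac{e^{-y^2/2}}{8\lambda}=\frac{\delta e^q}{16}.
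\]
We have $\ln\Pi=\Sigma\operatorname{artanh}u+\frac{m'}2\ln(1-u^2)$. Here $u\le\operatorname{artanh}u\le2u$, $\ln(1-u^2)\ge-u^2-u^4$, and $\sigma-u\le u\sqrt{m'}\le\sigma$. Since $\lambda^2u\le1$, on $G$ we obtain
\[
\ln\Pi\ge\sigma y-\sigma^2/2-C=\ln\Gamma(\sigma)-\sigma(\lambda-y)-C .
\]

By independence, $G\cap\{|M_{n-m}|\ge r\}$ has probability at least $\delta/32$. On this event, \eqref{eq:loss} gives $|M_{n-m}\Pi|\ge cr\Gamma(\sigma)(1+\lambda\sigma)^{-1/2}$. Now use \eqref{eq:ESlow} and Lemma \ref{lem:couple}.
\end{proof}

The contributions of the oldest blocks must be shown to add up, however many of them there are. The next lemma does this. It is an analogue of Lata{\l}a's $L_1$ lower bound for combinations of products of independent variables \cite{Latala}, and it borrows from that work the use of half moments.

Put $\rho=e^{-1/16}$. By Lemma \ref{lem:moments}, the square root of a product of $L$ independent factors $1+u\eps_k$ has mean at most $\rho$. Also, $u^2|H_j|\in[1,2]$, so that $u\|(s_k+v)_{k\in H_j}\|_2\ge\omega_j$ for every $v$. Hence, if $\omega_j>0$, part 1 of Lemma \ref{lem:push} applies on $H_j$ with
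\[
r_j=\omega_j/8,
\]
whatever the error is at the start of the window.

\begin{lemma}\label{lem:additive}
For every $J\ge0$, there are admissible roundoffs with $\E[|M_{n-JL}|]\ge c\sum_{j\ge J}\omega_j$.
\end{lemma}

\begin{proof}
We may assume that the sum is positive. Let $\mathcal J$ consist of the indices $j\ge J$ with $\omega_j>0$ and a fixed parity. Choose the parity so that
\[
S=\sum_{j\in\mathcal J}r_j\ge\frac1{16}\sum_{j\ge J}\omega_j .
\]
The windows $H_j$, $j\in\mathcal J$, are disjoint, and they are visited in order of decreasing $j$.

We construct two admissible sequences together. Let $D$ be the error of the first minus the error of the second. By default, both use the roundoffs $u\eps_k$, which multiply $D$ by $1+u\eps_k$. The exception occurs when $|D|<r_j/4$ at the start of a window $H_j$ with $j\in\mathcal J$. We then \emph{restart}: on $H_j$, the second sequence is zero, and the first follows part 1 of Lemma \ref{lem:push} with $r=r_j$. Let $\pi_j$ be the probability of a restart on $H_j$, and put $S'=\sum_{j\in\mathcal J}\pi_jr_j$.

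The process $D$ is a martingale, so $|D|$ is a submartingale. A restart replaces $D$ by $D+\Delta$. The conditional expected increase of $|D|$ is then at least $\E[|\Delta|]-2|D|\ge\frac34r_j-\frac12r_j$. Therefore
\begin{equation}\label{eq:gain}
\E[|D_{n-JL}|]\ge S'/4 .
\end{equation}

It remains to show that $S'\ge cS$. After a restart on $H_j$, we have $|D|^{1/2}\le2\sqrt{r_j}$. A block without a restart multiplies the conditional mean of $|D|^{1/2}$ by at most $\rho$. Since $D$ starts at zero, induction over the blocks shows that at the start of $H_i$, $i\in\mathcal J$,
\[
\E[|D|^{1/2}]\le2\sum_{j\in\mathcal J,\ j\ge i+2}\rho^{\,j-i-2}\pi_j\sqrt{r_j}.
\]
By Markov's inequality, $1-\pi_i\le2\E[|D|^{1/2}]/\sqrt{r_i}$ at that time. Multiply by $r_i$ and sum over $i$. Applying the Cauchy--Schwarz inequality for each value of $j-i$, and using $\pi_j^2\le\pi_j$, we get
\[
S-S'\le4\sum_{\substack{i,j\in\mathcal J\\ j\ge i+2}}\rho^{\,j-i-2}\sqrt{r_i}\;\pi_j\sqrt{r_j}\le\frac4{1-\rho}\sqrt{SS'}.
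\]
As $S'\le\sqrt{SS'}$, this gives $S'\ge cS$. By \eqref{eq:gain}, one of the two sequences has $\E[|M_{n-JL}|]\ge S'/8$.
\end{proof}

\begin{theorem}\label{thm:optimal}
There is an absolute constant $C$ with the following property. Let $0<\delta\le1/4$ and $0\le\theta\le1$ satisfy $\delta^{1+\theta}\ge2e^{-1/(2u)}$, and put $\ell=\lambda\min\{u\sqrt n,\lambda\}$. Then, for every $x\in\mathbb R^n$,
\[
Q(\delta)\le B(\delta)\le C\min\{1+\ell,\,1/\theta\}^2\,Q(\delta^{1+\theta}),
\]
where $1/0=\infty$.
\end{theorem}

\begin{proof}
The first inequality is Theorem \ref{thm:long}. For the second, let $\lambda'$, $\Gamma'$ and $T'$ be the values of $\lambda$, $\Gamma$ and $T$ at the failure probability $\delta^{1+\theta}$. By Theorem \ref{thm:seven}, it suffices to prove the bound with $T'$ in place of $Q(\delta^{1+\theta})$.

The hypotheses give $\lambda>2$, $\lambda'^2u\le1$ and $u<1/4$. We have $\lambda'^2=\lambda^2+2\theta\ln(1/\delta)$ and $\lambda^2/3\le\ln(1/\delta)\le\lambda^2/2$. Hence $(1+\theta/4)\lambda\le\lambda'\le\sqrt2\lambda$. Taking $s=\min\{\sigma,\lambda\}$ in the maximum that defines $\ln\Gamma'(\sigma)$ gives
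\begin{equation}\label{eq:slack}
\Gamma(\sigma)\le\Gamma'(\sigma)\exp(-\theta\lambda\min\{\sigma,\lambda\}/4).
\end{equation}
Put $J_1=\lceil8\lambda^2\rceil$. We bound three parts of $B(\delta)$ in turn.

\medskip\noindent\emph{Recent additions.}
For $k\in N$, the number $\sigma_k=u\sqrt{n-k}$ satisfies $\sigma_k^2\le\lambda^2/4+1\le\lambda^2/2$. If $\sigma_k>\lambda/2$, then
\[
w_{n-k}/\Gamma(\sigma_k)\le e^{(\sigma_k-\lambda/2)^2}\le e^{\sigma_k^2-\lambda^2/4}\le e .
\]
So $w_{n-k}\le e\,\Gamma(\sigma_k)$ for all $k\in N$.

Partition $N$ into the sets of consecutive indices
\[
A_i=\{k\in N:\ i\le\lambda\sigma_k<i+1\},\qquad i=0,1,\dots
\]
A nonempty $A_i$ has $i\le\min\{\ell,\lambda^2/\sqrt2\}$ and $|A_i|\le(2i+1)/(\lambda u)^2+1$. With $t^2=\lambda^2/(8(1+i))$, it follows that $u^2|A_i|\le2$ and $t^2u^2|A_i|\le1$.

Let $m=n-\max A_i$ and $\sigma=u\sqrt m$. Use zero roundoffs before $A_i$, and part 2 of Lemma \ref{lem:push} on $A_i$. Then apply Lemma \ref{lem:amplify} at the failure probability $\delta^{1+\theta}$ with $q=t^2$. This is allowed because $q\le\lambda^2/8$ and $q\sigma\le\lambda/8$. We get
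\[
uK_t((z_k)_{k\in A_i})\,\Gamma'(\sigma)\le C(1+i)^{1/2}T'.
\]
The Lipschitz property of $\ln\Gamma$ gives $w_{n-k}\le e^2\Gamma(\sigma)$ on $A_i$. By \eqref{eq:K} and \eqref{eq:slack},
\[
uK_\lambda\big((w_{n-k}z_k)_{k\in A_i}\big)\le C(1+i)e^{-\theta i/4}\,T'.
\]
Sum over $i\le\ell$ and use the triangle inequality for $K_\lambda$. The first term of $B(\delta)$ is thus at most $C\min\{1+\ell,1/\theta\}^2T'$.

\medskip\noindent\emph{Blocks with $J_0\le j<J_1$.}
Suppose $\omega_j>0$, so that $jL\le n-2$. Put $\sigma=u\sqrt{jL}$. Then $\sigma\ge\sqrt{j/2}\ge\lambda/3$, and consequently $\ell\ge\lambda^2/3$. Also $0\le\sqrt j-\sigma\le2u^2\sqrt j\le6u^2\lambda$, so $\Gamma(\sqrt j)\le C\,\Gamma(\sigma)$.

Use zero roundoffs before $H_j$, and part 1 of Lemma \ref{lem:push} on $H_j$ with $r=r_j$. Lemma \ref{lem:amplify} with $m=jL$ and $q=0$ gives $\omega_j\Gamma'(\sigma)\le C\lambda T'$. By \eqref{eq:slack},
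\[
\omega_j\Gamma(\sqrt j)\le C\lambda e^{-\theta\lambda^2/12}\,T'.
\]
There are at most $9\lambda^2$ such $j$. Their total is therefore either zero or at most
\[
C\lambda^3e^{-\theta\lambda^2/12}\,T'\le C\min\{1+\ell,1/\theta\}^2\,T'.
\]

\medskip\noindent\emph{Blocks with $j\ge J_1$.}
Here $\Gamma(\sqrt j)=2/\delta$. We may assume that some $\omega_j>0$, so that $m=J_1L\le n-2$. Take the roundoffs of Lemma \ref{lem:additive} with $J=J_1$, and let $\Pi$ be a product of $m$ further independent factors $1+u\eps_k$. Then
\[
\E[\Pi^{1/2}]\le\rho^{J_1}\le e^{-\lambda^2/2}=\delta/2 .
\]
Hence $A=\{\Pi\ge1\}$ has $\Prob[A]\le\delta/2$, and $\E[\Pi\mathbf 1_A]\ge1-\E[\Pi^{1/2}]\ge1/2$. By Lemma \ref{lem:couple} and \eqref{eq:ESlow},
\[
2T'\ge2T(\delta)\ge\frac{\E[|M_{n-m}|]}{2\delta}\ge c\sum_{j\ge J_1}\Gamma(\sqrt j)\,\omega_j .
\]
Adding the three parts completes the proof.
\end{proof}

With $\theta=0$, Theorem \ref{thm:optimal} says that no valid bound improves on $B(\delta)$, for any input, by more than a factor $C(1+\ell)^2$. This factor is always $O(\ln^2(1/\delta))$, and it is an absolute constant when $\lambda u\sqrt n=O(1)$. The restriction on small probabilities is mild: in half precision, $2e^{-1/(2u)}<10^{-444}$.

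\section{Comparison with Earlier Bounds}\label{sec:comp}

\begin{proposition}\label{prop:comp}
The last bound in \eqref{eq:explicit} is at most \eqref{eq:rhyne} for sequential summation. On every tree, it is at most \eqref{eq:HI} whenever $\delta_1+\eta=\delta$.
\end{proposition}

\begin{proof}
Put $a_2=|x_1|+|x_2|$ and $a_j=|x_j|$ for $j>2$. Then $|z_k|\le\sum_{j=2}^ka_j$ and $m_{k-1}=\sum_{j=2}^ka_j(1+u)^{k-j}$. Use $w_m\le(1+u)^m$ and reverse the order of the inner sum to get
\[
\sum_{k=2}^nw_{n-k}^2z_k^2\le\sum_{i,j}a_ia_j\sum_{k=\max\{i,j\}}^n(1+u)^{2(k-\max\{i,j\})}\le\sum_{k=2}^nm_{k-1}^2 .
\]

For \eqref{eq:HI}, we have $\lambda\le\sqrt{2\ln(2/\delta_1)}$. So it suffices to show that $w_m\le1+\sqrt2\kappa e^{\kappa^2}$ for $m\le h$. Put $\sigma=u\sqrt m$. Then $\kappa\ge\lambda\sigma$ and $\kappa\ge\sigma\sqrt{2\ln4}$.

If $\sigma\le\lambda/2$, then $w_m\le e^\kappa\le1+\kappa e^\kappa\le1+e^{1/4}\kappa e^{\kappa^2}$, and $e^{1/4}<\sqrt2$. If $\sigma>\lambda/2$, then $w_m\le e^{3\sigma^2/2}\le e^{\kappa^2}$. In this case $\sqrt2\kappa>1$, because $\lambda>\sqrt{2\ln2}$.
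\end{proof}

Since $w_m\le\exp(\lambda u\sqrt m+mu^2/2)$, the bound \eqref{eq:explicit} is also at most that of \cite[Theorem 3.3]{Hallman}, without the independence assumed there.

Table \ref{tab:numbers} compares the factors that multiply $\lambda u(\sum_kz_k^2)^{1/2}$ in half precision, at the failure probability $\delta=10^{-16}$ used in \cite{Rhyne}. The entries are evaluations of the formulas, not simulations. In \eqref{eq:HI} we take $h=n$, and we favor that bound by setting $\delta_1=\eta=\delta$.

\begin{table}[ht]
\centering
\caption{Higher-order factors for $u=2^{-11}$ and $\delta=10^{-16}$}\label{tab:numbers}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|r|r|r|}\hline
 & $n=10^4$ & $n=10^5$ & $n=10^6$\\\hline
Factor in \eqref{eq:HI} & $1.8$ & $23$ & $3\times10^{11}$\\
Largest weight in \eqref{eq:explicit} & $1.5$ & $3.8$ & $61$\\\hline
\end{tabular}
\end{table}

\section{Conclusion and Future Work}

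For every input vector, the best probabilistic bound on the error of sequential summation is within a factor of $7$ of an expected shortfall in the sign model. The explicit bound $B(\delta)$ captures it up to a factor that is bounded independently of the data, the length and the precision. A natural next step is a closed formula that is accurate up to an absolute constant for all $n$ at the same failure probability. Another is an analogue of Theorem \ref{thm:optimal} for general trees.

\paragraph{Issues}
Optimality here refers to the model of Definition \ref{def:Q}. The roundoffs in our lower bounds depend on earlier ones, and they need not arise from any particular rounding rule. An analysis that uses the spacing of the floating point numbers, or full independence, may give smaller bounds. Conversely, round to nearest need not satisfy the model, for instance when a sum of positive terms stagnates. Finally, the constants in the upper bounds are small and explicit, but the constant in Theorem \ref{thm:optimal} is large, and we have not tried to reduce it.

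\end{document}
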